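# How Often Can Better Word of Mouth Hurt a High Quality Firm? ... A Cube Law for Pooling Profit

Claude

*Autonomous unpublished manuscript*

## Abstract

Foroughifar and Soberman (2021) study a monopolist whose consumers learn its quality from word of mouth of uncertain precision. In their base model, a high quality firm's best pooling profit has at most one dip, whether sources become more precise or more consumers recognize precision. We allow recognition to be partial and determine how far this finding extends. When sources become more precise, the depths of all dips sum to at most 3/4 of the value of high quality. When recognition improves, the sum can be infinite, but the *cubes* of the depths sum to at most six times the information that consumers gain.

Suppose low quality is worth less than a fifth of high quality. Then, up to the constant, this cube law is the only restriction on the depths, even with the two kinds of source in the original model. Moreover, every Hölder function of exponent above 1/3, once shifted and scaled down, is a profit path. This fails at exponent 1/3. A low quality firm's profit can follow any sequence in some interval. The cube law and its converse also hold for a monopolist facing buyers with bounded private values.

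## 1 Introduction

People learn whom to trust gradually. A reader sees that a reviewer has a badge, later notices a mistake in one of his posts, and later still hears him praised by a friend. At each stage she has a better estimate of his reliability, but she never knows it exactly.

Foroughifar and Soberman (2021), henceforth FS, model the two ends of this process. A naive consumer knows nothing about the precision of her source, and a sophisticated consumer knows it exactly. FS find that a high quality firm's profit falls and then rises as precision increases. They find a similar single turn as the share of sophisticated consumers grows. Both findings suggest that once a category is mature enough, further improvements help a good firm.

We ask three questions. (1) How many times, and how deeply, can a high quality firm's profit dip as word of mouth improves? (2) Does it matter whether the sources improve or the consumers' judgment of them does? (3) What restrictions apply to a low quality firm?

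We keep the game of FS and their selection of the pooling price that the high quality firm prefers. We let the distribution of precision be general, and we let consumers observe noisy cues about their sources. High quality is worth 1 and low quality is worth $v$.

Our first result is that the two kinds of improvement obey different laws. Let $d_1,d_2,\dots$ be the depths of the dips in the high quality firm's profit. If sources become more precise, then $\sum d_i\le 3/4$. If consumers become better at recognizing precision, there is no such bound, even when they sort sources into only three grades. However, under both kinds of improvement,
$$\sum_i d_i^3\le 6(1-v)^2\,\Delta I,$$
where $\Delta I$ is the gain in a consumer's mutual information about quality.

Our second result is a matching construction. Fix the sources of FS and any $v<1/5$. Every list of depths with a small enough sum of cubes arises from improving recognition alone. Hence the largest possible number of dips of depth $\varepsilon$ is of order $\varepsilon^{-3}$. We can also prescribe the whole profit path, up to shift and scale, if it is Hölder continuous with exponent above $1/3$. That threshold is exact.

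Our third result, under the same assumptions, is that the low quality firm's profit can follow any sequence in some interval while the high quality firm's profit stays constant.

Section 2 discusses earlier work. Section 3 gives the model and results, Section 4 treats private values, and Section 5 concludes. Proofs are in Appendix A.

## 2 Related Literature

Lewis and Sappington (1994) and Johnson and Myatt (2006) give conditions under which a monopolist prefers its buyers to have extreme amounts of information. FS obtain a U-shape for a seller who knows its quality, and they introduce the distinction between precision and its recognition on which our question rests. These results concern particular one-parameter families of signals. We study all increasing families.

A second literature lets the signal be arbitrary. Roesler and Szentes (2017) find the signal that is best for a buyer. Kartik and Zhong (2023) characterize payoffs across information structures with interdependent values. In a model of delegated pricing, Xu (2026) finds the largest loss that one information upgrade can cause. These papers compare individual outcomes or pairs of outcomes, whereas we bound the accumulation of losses along a path. We borrow equal-revenue demand from Roesler and Szentes and from Bergemann, Brooks and Morris (2015). Xu also uses small perturbations to move the choice among tied prices.

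The exponent three has a precedent. By an inequality of Zolotarev (1976), the cube of the Lévy–Prokhorov distance is at most a constant times his second-order ideal metric. That route controls cubes of profit changes over disjoint periods. Our bound is stronger because dips can be nested: it excludes a $1/3$-Hölder path, which no bound over disjoint periods can do. The depth of a dip is a version of persistence in computational topology (Cohen-Steiner et al. 2010). The idea of charging non-monotonicity at all scales to a single budget appears in Cheeger, Kleiner and Naor (2011). We know of no earlier version of the cube law or of its converses.

## 3 The Base Model

A firm with zero cost sells to a unit mass of consumers with unit demand. Its quality is $G$ or $B$ with equal probability, and only the firm observes it. The product is worth $1$ if quality is $G$ and $v\in[0,1)$ if it is $B$.

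Each consumer independently hears a good or bad report from a source. The source's precision $w\in[\frac12,1]$ is independent of quality, and the report is correct with probability $w$. In the base model of FS, $w$ equals $\frac12$ or $h\in(\frac12,1]$ with equal probability, so its mean is $\bar w=(1+2h)/4$.

### 3.1 Consumer Beliefs

The consumer also sees a cue about her source. Given $w$, the cue is independent of quality and of the report. Her *assessed precision* is $m=E[w\mid\text{cue}]$. Her posterior probability $X$ of high quality is $m$ after a good report and $1-m$ after a bad one. Each report has unconditional probability $\frac12$.

A *market* is a distribution $\nu$ of $m$ on $[\frac12,1]$. In FS, a share $\lambda$ of consumers are sophisticated ($m=w$) and the rest are naive ($m=\bar w$).

### 3.2 Equilibrium

The firm posts a price, and consumers buy if their expected value is at least that price. At the pooling price $p(x)=v+(1-v)x$, the buyers are those with $X\ge x$. We call $x$ the *cutoff*. By Bayes' rule, the two types of firm sell
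$$D_G(x)=2E[X\mathbf 1\{X\ge x\}],\qquad D_B(x)=2E[(1-X)\mathbf 1\{X\ge x\}].$$
As in FS, the pooling price maximizes the high quality firm's profit:
$$\Pi(\nu)=\max_{x\in[0,1]}\rho(x),\qquad \rho(x)=p(x)D_G(x).$$
The maximum exists because $\rho$ is upper semicontinuous, and $\Pi\ge\rho(0)=v$. At an optimal cutoff $x$, the low quality firm earns $\Pi_B=p(x)D_B(x)$.

If consumers attribute every other price to low quality, a deviation earns at most $v$. So this outcome is a perfect Bayesian equilibrium whenever $\Pi_B\ge v$. Every market that we construct satisfies this condition. Our upper bounds on the movements of $\Pi$ hold with or without it.

### 3.3 Paths and Dips

**Definition 1.** A *path* is a family of markets $\nu_t$ indexed by a set of real dates. It is

1. a *precision path* if $\nu_t$ increases in first-order stochastic dominance;
2. an *education path* if later markets are mean-preserving spreads of earlier ones;
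3. an *improving path* if $\int\phi\,d\nu_t$ is nondecreasing in $t$ for every nondecreasing convex $\phi$.

A *base education path* is an education path whose markets have support in $[\frac12,h]$ and mean $\bar w$.

Raising $h$ in FS gives a precision path, and raising $\lambda$ gives a base education path. Precision paths and education paths are improving, as is any alternation of the two.

Base education paths are exactly what arises when the sources of FS stay fixed and consumers accumulate cues. To see this, recall that a family of distributions on a bounded interval that increases by mean-preserving spreads is the family of marginals of a martingale (Strassen 1965, Kellerer 1972). Draw $w\in\{\frac12,h\}$ with conditional mean equal to the martingale's terminal value. The martingale's history then serves as the cue.

Write $\pi_t=\Pi(\nu_t)$.

**Definition 2.** A date $t$ is a *dip* if there are dates $t^-<t<t^+$ such that $t$ is the earliest minimizer of $\pi$ on $[t^-,t^+]$ and $\min(\pi_{t^-},\pi_{t^+})>\pi_t$. Its *depth* is the supremum of $\min(\pi_{t^-},\pi_{t^+})-\pi_t$ over such pairs. The *cumulative loss* of a path is the supremum of $\sum_j(\pi_{t_{j-1}}-\pi_{t_j})_+$ over finite increasing sequences of dates.

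A U-shaped path has one dip. In general, the sides of a large dip may contain many smaller ones.

### 3.4 Results

#### 3.4.1 Sources Become More Precise

The single dip does not survive if both precision levels can rise at different speeds.

**Example 1.** Let $v=0$, let all consumers be sophisticated, and let $w$ equal $l$ or $h$ with equal probability. For $l>\frac12$, the four candidate cutoffs $1-h$, $1-l$, $l$ and $h$ earn
$$1-h,\qquad \tfrac12(1-l)(1+h),\qquad \tfrac12 l(l+h),\qquad \tfrac12h^2 .$$
Near $(l,h)=(\frac12,\frac35)$ only the first two matter. They tie on the increasing curve $h=(1+l)/(3-l)$.

Above this curve, profit falls in $l$ and rises in $h$, at rates bounded away from zero. Raising $l$ and $h$ in turn therefore produces any list of depths with a small enough sum.

An increasing path can also cross the curve any number of times. At each crossing from above, the *low* quality firm's profit jumps from $(1-l)(1-h/2)\approx0.35$ to $1-h\approx0.40$. So this firm too can gain from precision.

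The high quality firm's losses are nevertheless limited in total.

**Proposition 1.** *On every precision path, the cumulative loss and the sum of the depths of the dips are both at most $(3-v)/4$.*

The intuition is as follows. If the firm serves only consumers with good reports, precision helps it. If it also serves some with bad reports, it can recover a loss only because bad reports become rarer. That source of recovery is finite.

#### 3.4.2 Consumers Become Better at Recognizing Precision

For any fixed distribution of sources, $\rho(x)$ is affine in $\lambda$, so $\Pi$ is convex in $\lambda$. This explains the single turn in FS. Partial recognition behaves differently.

**Example 2 (probation).** Let $v=0$ and $h=1$. Suppose cues sort sources into an untrusted grade with assessed precision $\frac12$ and a trusted grade with assessed precision $m\in[\frac34,\frac45]$. The trusted share must be $1/(4m-2)$. Cutoffs up to $\frac12$ earn at most $\frac12$, so
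$$\Pi=\frac{m^2}{4m-2}\ge\frac8{15}.$$

Fix $0<\varepsilon\le\frac1{20}$. A new cue puts a fraction $\varepsilon/(1+\varepsilon)$ of the trusted sources on probation, with assessed precision $m-\varepsilon$. The other trusted sources rise to $m+\varepsilon^2$. Profit is now at most
$$\max\Big\{\frac12,\ \Big(1-\frac\varepsilon m\Big)\Pi,\ \frac{(1+\varepsilon^2/m)^2}{1+\varepsilon}\,\Pi\Big\}\le(1-0.8\,\varepsilon)\,\Pi .$$
A further cue moves each source on probation to $\frac12$ or to $m+\varepsilon^2$. This restores the two-grade market, with $m+\varepsilon^2$ in place of $m$.

Starting from the naive market $m=\frac34$, the cycle can run $\lfloor1/(20\varepsilon^2)\rfloor$ times. Profit can thus fall by at least 4% on 20 occasions, or by at least 1% on 320 occasions. The cumulative loss is unbounded as $\varepsilon\to0$.

One restriction does survive. Let
$$I(\nu)=\ln2+E[X\ln X+(1-X)\ln(1-X)]$$
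be the mutual information between quality and what a consumer observes. Let $\Delta I=\sup_tI(\nu_t)-\inf_tI(\nu_t)$, which is at most $\ln2$.

**Proposition 2 (the cube law).** *On every improving path, the depths of the dips satisfy*
$$\sum_i d_i^3\le6(1-v)^2\,\Delta I .$$

Roughly, a dip of depth $d$ requires moving the beliefs of a mass $d$ of consumers by a distance $d$. This uses information of order $d^3$. The work in the proof is to show that nested dips cannot all use the same information.

**Proposition 3.** *Fix $h\in(\frac12,1]$ and $v\in[0,\frac15)$. There is $c>0$ with the following property. For every finite or infinite list $d_1\ge d_2\ge\dots>0$ with $\sum d_i^3\le c$, some base education path has exactly these depths.*

The construction starts from a market in which the firm is indifferent over a range of prices. Each new cue creates or removes a narrow bump in its profit curve. The bumps are packed so that a bump of height $d$ uses a share of order $d^3$ of the available room.

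Taking equal depths, or depths with $d_i^3$ proportional to $1/(i\ln^2(i+1))$, gives the following.

**Corollary 1.** *Under the assumptions of Proposition 3, the largest number of dips of depth at least $\varepsilon$ on a base education path lies between $\lfloor c\,\varepsilon^{-3}\rfloor$ and $(6\ln2)\,\varepsilon^{-3}$. On some base education path, $\sum d_i^q=\infty$ for every $q<3$.*

#### 3.4.3 Which Profit Paths Are Possible?

**Proposition 4.**

*(a) Fix $h\in(\frac12,1]$, $v\in[0,\frac15)$ and $\alpha\in(\frac13,1]$. There are $R^*,c>0$ such that every $\pi:[0,1]\to\mathbb R$ with $\pi(0)=R^*$ and $|\pi(t)-\pi(t')|\le c|t-t'|^\alpha$ is the profit along some base education path.*

*(b) There is a $\frac13$-Hölder function $W$ on $[0,1]$ such that no function $a+bW$ with $b>0$ is the profit along any improving path, for any $v$.*

Brownian sample paths are almost surely $\frac25$-Hölder and of unbounded variation. Propositions 1 and 4 therefore imply the following contrast.

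**Corollary 2.** *Fix $h\in(\frac12,1]$ and $v\in[0,\frac15)$. Almost every Brownian sample path on $[0,1]$, after a shift and a positive rescaling, is the profit along a base education path. No such transform of it is the profit along a precision path.*

#### 3.4.4 The Low Quality Firm

**Proposition 5.** *Fix $h\in(\frac12,1]$ and $v\in[0,\frac15)$. There is a nonempty open interval such that every sequence in it is the sequence of low quality profits along some base education path. On this path the optimal price is unique at each date, and the high quality firm's profit is constant.*

When the high quality firm is almost indifferent among prices, very little information is needed to move the price. The low quality firm must follow, and it is not indifferent.

## 4 Extension: Private Values

The cube law does not depend on the firm knowing its quality. Suppose buyers have private values $V\in[0,1]$, drawn from a nondegenerate prior. They observe signals and form posterior means $X$. The monopolist earns $\Pi=\max_x x\Pr(X\ge x)$.

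A *learning path* is a family of distributions of $X$ that increases by mean-preserving spreads, with the prior a mean-preserving spread of each member.

**Proposition 6.** *On every learning path, $\sum_i d_i^3\le3\operatorname{Var}(V)$. Propositions 3 and 4 hold for learning paths, with constants that depend on the prior in place of $h$ and $v$.*

## 5 Conclusions and Implications

In FS, better sources and better judgment of sources affect a high quality firm in similar ways. Once recognition can be partial, the two differ. At the firm's preferred pooling price, the first permits only summable dips. The second permits dips whose cubes are summable, and for $v<1/5$ the exponent three is exact. A manager who has seen profit fall and recover as consumers learn about reviewers cannot conclude that further transparency is safe.

We have not found the best constant in the cube law. The constants in our general constructions are small, although Example 2 shows that repeated losses of several percent are possible. We also have not characterized the paths at the critical exponent $1/3$, or studied other equilibrium selections.

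## Appendix A

It suffices to prove Propositions 1 and 2 for paths with finitely many dates. Indeed, choose finitely many dips and a pair $t^\pm$ for each, and restrict the path to these dates. Each chosen date remains a dip, with at least the depth given by its pair. Then take suprema.

On a finite path, call a maximal run of consecutive dates with $\pi<b$ a *$b$-run*. Write $d(t)$ for the depth of a dip $t$.

**Lemma 1.** *The dips with $\pi_t<b\le\pi_t+d(t)$ lie in distinct $b$-runs. Each of these runs is preceded and followed by a date with profit at least $b$.*

*Proof.* Choose $t^\pm$ attaining the depth. Profit is at least $b$ at both dates, so the $b$-run containing $t$ lies strictly between them. Hence $t$ is the earliest minimizer on that run, and the run determines $t$. ∎

### Proof of Proposition 1

Write $\Pi=\max(P^+,P^-)$, where $P^+=\sup_{x>1/2}\rho(x)$ and $P^-=\max_{x\le1/2}\rho(x)$. For $x>\frac12$ we have $D_G(x)=E[m\mathbf 1\{m\ge x\}]$. So $P^+$ is nondecreasing along a precision path, and each fall in $\Pi$ is at most the simultaneous fall in $P^-$.

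Let $\tilde\nu$ follow $\nu$ on the path. Let $y(u)$ and $\tilde y(u)$ be the quantile functions of $1-m$ in the two markets, so $\tilde y\le y\le\frac12$. Fix $x\le\frac12$ and let $u_0=\Pr(1-\tilde m<x)$. Put $x'=\inf_{u>u_0}y(u)$, or $x'=\frac12$ if $u_0=1$.

Then $x\le x'\le\frac12$, and $y(u)<x'$ only if $u\le u_0$. Therefore
$$\tilde D_G(x)=1-\int_0^{u_0}\tilde y\;\le\;1-\int_0^{u_0}y+(E\tilde m-Em)\;\le\;D_G(x')+(E\tilde m-Em).$$
Multiplying by $p(x)\le p(x')\le\frac{1+v}2$ gives
$$\tilde P^-\le P^-+\tfrac{1+v}2\,(E\tilde m-Em).$$
The mean of $m$ rises by at most $\frac12$ along the path, so the rises of $P^-$ total at most $\frac{1+v}4$. Since $P^-\in[v,\frac{1+v}2]$, its falls total at most $\frac{1+v}4+\frac{1-v}2=\frac{3-v}4$. This bounds the cumulative loss.

By Lemma 1, the number of dips with $\pi_t<b\le\pi_t+d(t)$ is at most the number of steps at which profit falls from at least $b$ to below $b$. Integrating over $b$ shows that the sum of the depths is at most the cumulative loss. ∎

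### Proof of Proposition 2

**Step 1: Preliminaries.** Let $C(x)=E(X-x)_+$. Since $D_G=2(C-xC')$ almost everywhere,
$$\rho(x)=-2x^2p(x)\,\big(C(x)/x\big)'\quad\text{a.e.}\tag{A.1}$$
Since $D_G$ is nonincreasing and at most 1,
$$\rho(y)-\rho(x)\le(1-v)(y-x)\quad\text{for }x<y.\tag{A.2}$$

Let $\tilde\nu$ follow $\nu$ on an improving path. The function $m\mapsto(m-x)_++(1-m-x)_+$ is convex and symmetric about $\frac12$, hence nondecreasing on $[\frac12,1]$. So
$$F(x):=\frac{\tilde C(x)-C(x)}x\ge0,\qquad F(1)=0 .$$
Both posteriors have mean $\frac12$, so $\tilde C(x)-C(x)=E(x-\tilde X)_+-E(x-X)_+$. Also $\int_0^1(x-X)_+\,dx/x=1-X+X\ln X$. By symmetry, $I=\ln2+2E[X\ln X]$. Together these give
$$2\int_0^1F=I(\tilde\nu)-I(\nu).\tag{A.3}$$

**Step 2: A potential for each profit level.** For $a>v$, define
$$\Phi_a(\nu)=\int_0^1\frac{(\rho(x)-a)_+}{x^2p(x)}\,dx .$$
This is finite because $\rho\le p<a$ near $0$. It vanishes if $\Pi\le a$.

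Suppose $\Pi>a$, and let $x^*$ be an optimal cutoff. Then $x^*\ge(\Pi-v)/(1-v)$. By (A.2), $\rho(x)\ge\Pi-(1-v)(x^*-x)$ on $[0,x^*]$. Since $x^2p(x)\le1$,
$$\Phi_a(\nu)\ge\frac{(\Pi-a)^2}{2(1-v)}.\tag{A.4}$$

**Step 3: Information bounds the rises of all the potentials together.** We claim that
$$\int_v^1\big(\Phi_a(\tilde\nu)-\Phi_a(\nu)\big)_+\,da\le(1-v)\big(I(\tilde\nu)-I(\nu)\big).\tag{A.5}$$
Fix $\delta>0$ and put
$$S=\{a\in(v+\delta,1]:\Phi_a(\tilde\nu)>\Phi_a(\nu)\},\qquad\psi(r)=\int_S(r-a)_+\,da .$$
The function $\psi$ is convex, and $\psi'$ is nondecreasing and 1-Lipschitz.

Let $\varphi(x)=\psi'(\tilde\rho(x))$. It vanishes near $0$. By (A.2), $\varphi(x)-(1-v)x$ is nonincreasing. So $\varphi$ has bounded variation and $d\varphi\le(1-v)\,dx$. Convexity, (A.1) and integration by parts give
$$
\begin{aligned}
\int_S\big(\Phi_a(\tilde\nu)-\Phi_a(\nu)\big)\,da
&=\int_0^1\frac{\psi(\tilde\rho)-\psi(\rho)}{x^2p}\,dx
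\le\int_0^1\frac{\varphi\,(\tilde\rho-\rho)}{x^2p}\,dx\\
&=-2\int_0^1\varphi F'\,dx=2\int_0^1F\,d\varphi\le2(1-v)\int_0^1F .
\end{aligned}
$$
Applying (A.3) and letting $\delta\downarrow0$ proves (A.5).

**Step 4: Counting.** For $v<a<b$, let $N(a,b)$ be the number of dips with $\pi_t\le a<b\le\pi_t+d(t)$. Integrating dip by dip gives
$$\frac16\sum_id_i^3=\int_v^1\!\!\int_a^1N(a,b)\,(b-a)\,db\,da .$$

An *$a$-excursion* is a maximal run of dates with $\pi>a$ that does not contain the first date. For each dip counted by $N(a,b)$, take the date just after its $b$-run, which exists by Lemma 1. This date lies in an $a$-excursion whose maximum is at least $b$. Distinct dips give distinct excursions, because the later dip has profit at most $a$ and lies between the two chosen dates.

Let $M_1,M_2,\dots$ be the maxima of the $a$-excursions, and number the dates consecutively. Then
$$\int_a^1N(a,b)(b-a)\,db\le\sum_k\frac{(M_k-a)^2}2\le(1-v)\sum_t\big(\Phi_a(\nu_{t+1})-\Phi_a(\nu_t)\big)_+ .$$
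The second inequality uses (A.4) and the fact that $\Phi_a=0$ just before each excursion. Integrating over $a$ and applying (A.5) to each step gives $\frac16\sum d_i^3\le(1-v)^2\Delta I$. ∎

### Two Lemmas for the Constructions

Let $\mathcal F$ be the set of $C^2$ functions $f:\mathbb R\to[0,\infty)$ that vanish outside $[0,1]$. Norms are supremum norms. Lemma 2 turns increasing families in $\mathcal F$ into base education paths.

**Lemma 2.** *Fix $h\in(\frac12,1]$ and $v\in[0,\frac15)$. There are $R,\eta>0$, an interval $J$ and a smooth decreasing bijection $z:J\to[0,1]$ with the following property. To each $f\in\mathcal F$ with $\|f''\|\le\eta$ corresponds a market $\nu_f$ on $[\frac12,h]$ with mean $\bar w$, such that:*

*(a) if $f\le\tilde f$, then $\nu_{\tilde f}$ is a mean-preserving spread of $\nu_f$;*

*(b) all optimal cutoffs lie in $J$, and $\rho(x)=R+f'(z(x))$ on $J$, so $\Pi(\nu_f)=R+\max f'$;*

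*(c) the low quality firm earns more than $v$ at every cutoff in $J$.*

*Proof.* **Step 1: A finite market with a unique optimal cutoff.** In the naive market the candidate cutoffs are $1-\bar w$ and $\bar w$. If they earn different profits, use this market.

If they tie, let $m=\bar w-\varepsilon^2$ with probability $1/(1+\varepsilon)$, and $m=\bar w+\varepsilon$ otherwise. Relative to the tied profit, the cutoff $\bar w-\varepsilon^2$ loses $O(\varepsilon^2)$. Each of the other three candidates loses at least a constant times $\varepsilon$. So the optimum is unique for small $\varepsilon$.

In both cases the market has support in $(\frac12,h)$ and a unique optimal cutoff $x^*$. The low quality firm earns more than $v$ at $x^*$, for small $\varepsilon$. This is because $p(1-\bar w)>v$ and, as $\bar w\le\frac34$,
$$(1-\bar w)p(\bar w)-v=\bar w\,[(1-\bar w)(1-v)-v]>0 .$$

**Step 2: Flattening the profit curve.** Let $M$ be the mass of $X$ at $x^*$. For small $\delta>0$, put
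$$x_1=x^*-\delta,\qquad R=p(x_1)D_G(x^*),\qquad\gamma(x)=\frac{R(1-v)}{2x\,p(x)^2}.$$
Replace the atom at $x^*$ by the density $\gamma$ on $[x_1,x_2)$, with the remaining mass at $x_2$. This lowers the mean if $x_2=x^*$. It raises the mean by $M\delta-O(\delta^2)$ if $x_2=x^*+\delta$. Choose $x_2$ in between so that the mean is unchanged.

Make the mirror-image replacement at $1-x^*$, and let $J=[x_1,x_2]$. For small $\delta$, the intervals $J$ and $1-J$ lie in $(1-h,h)$ and avoid $\frac12$ and all other atoms. We now have $D_G(x_1)=R/p(x_1)$ and $D_G'=-2x\gamma=(R/p)'$ inside $J$. Hence $\rho=R$ on $J$.

**Step 3: Perturbing.** Put
$$Z=\int_J\frac{dy}{2y^2p(y)},\qquad z(x)=\frac1Z\int_x^{x_2}\frac{dy}{2y^2p(y)} .$$
Let $\xi(x)=Zxf(z(x))$ on $J$ and $\xi=0$ elsewhere. Then $\xi$ is $C^2$. Since $\|f\|,\|f'\|\le\|f''\|$, a small enough $\eta$ ensures $|\xi''|\le\gamma$ on $J$.

Add $\xi''(x)+\xi''(1-x)$ to the density of $X$. Each term has zero mass and zero first moment. The result is a symmetric probability distribution. Let $\nu_f$ be the law of $\max(X,1-X)$ under it.

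The perturbation raises $C(x)$ by $\xi(x)+\xi(1-x)$. For $x\ge\frac12$ we have $E(m-x)_+=2C(x)$. So $\nu_f$ has mean $\bar w$, and (a) holds.

On $J$, the perturbation changes $D_G$ by $2(\xi-x\xi')=f'(z(x))/p(x)$. This gives the formula in (b). Every optimal cutoff lies in the support of $X$. Profit at the untouched atoms is as in Step 1. On $1-J$, profit exceeds the Step 1 profit at $1-x^*$ by at most $\delta$. Also $R$ is within $\delta$ of the Step 1 optimum, and $\max f'\ge0$. So (b) holds for small $\delta$.

Finally, the density on $J$ is at most $2\gamma$, which is bounded uniformly in $\delta$. The low quality profit on $J$ is therefore within $O(\delta)$ of its Step 1 value at $x^*$. This gives (c). ∎

We next build functions in $\mathcal F$ whose slope is at most 1. Fix smooth functions $\beta$ and $\chi$ on $\mathbb R$ as follows.

- $\beta\ge0$ vanishes outside $[-1,3]$, and $\beta'\le1$ with equality on $[0,2]$.
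- $\chi$ is positive on $(-12,3)$ and zero elsewhere. It satisfies $0\le\chi'\le\frac1{10}$ on $[-12,-1]$, equals 1 on $[-1,2]$, and is nonincreasing on $[2,3]$.

For a smooth nonincreasing $e:\mathbb R\to[0,10]$, define
$$\Gamma[e](z)=\tfrac1{15}\big(\beta(y)+\chi(y)e(y)\big),\qquad y=15z-12 .$$
Then $\Gamma[e]\in\mathcal F$, and $\Gamma[e]$ is nondecreasing in $e$. Its slope is $\beta'+\chi'e+\chi e'$, evaluated at $y$. Therefore
$$\Gamma[e]'\le\tfrac1{10}\|e\|\ \text{ if }y\le-1,\qquad\Gamma[e]'\le1+\chi e'\ \text{ if }y\ge-1,\tag{A.6}$$
and the second bound is an equality for $y\in[0,2]$. In particular $\Gamma[e]'\le1$, and so $\Gamma[e]\le1$.

**Lemma 3.** *There is an absolute constant $K$ with the following property. Let $s_0\ge s_1\ge\dots>0$ be a finite or infinite list with $\sum s_i^3\le15^{-3}$. Then there are $g_i\in\mathcal F$ and closed intervals $L_i\subset[0,1]$ of length $s_i$ such that*
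$$g_i\le1,\qquad\|g_i''\|\le K,\qquad g_i'\le1\text{ with equality on }L_i,\qquad g_{i+1}\ge g_i+s_i^2\mathbf 1_{L_i}.$$

*Proof.* Let $\omega_i$ be the power of two with $15s_i\le\omega_i<30s_i$. Then $\omega_i\le1$ and $\sum\omega_i^3\le8$.

Split the indices into consecutive *rows*. The members of a row share one value $\omega$. Each row has $1/\omega$ members, except that the last row for each value may have fewer. Give a row the height $\omega^2$. A full row has height equal to the sum of $\omega_i^3$ over its members. So all heights total at most $8+\sum_{j\ge0}4^{-j}<10$.

Fix a smooth nonincreasing $\sigma$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Suppose $i$ has position $k\in\{0,1,\dots\}$ in its row, and the earlier rows have total height $H$. Put
$$e_i(y)=H+\omega^2\sigma(y/\omega-2k),\qquad g_i=\Gamma[e_i].$$
The functions $e_i$ are nonincreasing in $y$ and nondecreasing in $i$. They take values in $[0,10]$, and their first two derivatives are bounded by absolute constants. This gives $K$.

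On the interval $[(2k+1)\omega,(2k+2)\omega]\subset[0,2]$ we have $e_i=H$ and $e_{i+1}\ge H+\omega^2$. The corresponding interval of $z$ has length $\omega/15\ge s_i$. On it, $g_i'=1$ and $g_{i+1}-g_i\ge\omega^2/15\ge s_i^2$. Choose $L_i$ inside it. ∎

### Proof of Proposition 3

Let $\kappa=\eta/(2K)$ and $c=\frac12(\kappa/15)^3$. Put $d_0=d_1$ and $s_i=d_i/\kappa$, so Lemma 3 applies. With $a_i$ the left endpoint of $L_i$, define
$$\hat g_i(z)=g_i(z)+s_i^2\,g_0\big((z-a_i)/s_i\big).$$
The added term is supported on $L_i$, where $g_i'=1$. It lies between $0$ and $s_i^2$, and its maximal slope is $s_i$. Hence
$$g_i\le\hat g_i\le g_{i+1},\qquad\|\hat g_i''\|\le2K,\qquad\max\hat g_i'=1+s_i .$$

Apply Lemma 2 to $\kappa\hat g_0\le\kappa g_1\le\kappa\hat g_1\le\kappa g_2\le\kappa\hat g_2\le\cdots$. With $R'=R+\kappa$, this gives a base education path with profits
$$R'+d_0,\quad R',\quad R'+d_1,\quad R',\quad R'+d_2,\quad\dots$$
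The dips are the dates with profit $R'$. The $i$th is preceded by a peak of height $d_{i-1}\ge d_i$, and the highest later peak has height $d_i$. Its depth is therefore $d_i$. ∎

### Proof of Proposition 4

**(a)** Choose an integer $M$ with $M^{3\alpha-1}\ge60$. Put
$$n=M^3,\qquad s=\frac1{15M},\qquad\theta=n^{-\alpha},$$
so that $\theta\le s/4$. Lemma 3, applied to $n$ lengths equal to $s$, gives $g_0,\dots,g_{n-1}$ and $L_0,\dots,L_{n-1}$. Let $A_i$ be the increasing affine map that takes $[0,1]$ onto $L_i$.

Let $r:[0,1]\to\mathbb R$ satisfy $r(0)=0$ and $|r(t)-r(t')|\le\theta|t-t'|^\alpha$. For each $t\in[0,1]$, fix a base-$n$ expansion $0.i_1i_2\ldots$, and let $t_j$ be its truncation to $j$ digits. Put $a_0=2$ and, for $j\ge1$,
$$a_j=2\theta^j+r(t_j)-r(t_{j-1}).$$
Since $|t_j-t_{j-1}|\le n^{-(j-1)}$, we have $a_j\in[\theta^j,3\theta^j]$.

Let $T_j=A_{i_1}\circ\dots\circ A_{i_j}$, with $T_0$ the identity. The intervals $U_j=T_j([0,1])$ are nested and have lengths $s^j$. Define
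$$f_t=\sum_{j\ge0}a_j\,s^j\;g_{i_{j+1}}\circ T_j^{-1}.$$

*Curvature.* The second derivative of term $j$ is at most $3K(\theta/s)^j$ in absolute value. So the series converges in $C^2$, $f_t\in\mathcal F$, and $\|f_t''\|\le4K$.

*Maximal slope.* Term $j$ has slope at most $a_j$, with equality on $U_{j+1}$. All these equalities hold at the common point of the $U_j$. Hence
$$\max f_t'=\sum_ja_j=\frac2{1-\theta}+r(t).$$

*Monotonicity.* Let $t<t'$, and suppose their expansions first differ at digit $j+1$. That digit is larger for $t'$. The terms before $j$ agree, and so do $a_j$ and $T_j$.

By Lemma 3, term $j$ of $f_{t'}$ is at least term $j$ of $f_t$ everywhere. On the interval $U_{j+1}$ belonging to $t$, it is larger by at least $\theta^js^{j+2}$. The later terms of $f_t$ are supported on that interval, and their sum is at most
$$\sum_{k>j}3(\theta s)^k\le4(\theta s)^{j+1}\le\theta^js^{j+2}.$$
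The later terms of $f_{t'}$ are nonnegative. So $f_t\le f_{t'}$.

Now apply Lemma 2 to $\kappa f_t$ with $\kappa=\eta/(4K)$. The profit at date $t$ is $R^*+\kappa r(t)$, where $R^*=R+2\kappa/(1-\theta)$. This proves (a) with $c=\kappa\theta$.

**(b)** Let
$$W(t)=\sum_{j\ge1}2^{-j}\operatorname{dist}(8^jt,\mathbb Z).$$
If $8^{-k-1}<|t-t'|\le8^{-k}$, then
$$|W(t)-W(t')|\le\sum_{j\le k}4^j8^{-k}+\sum_{j>k}2^{-j-1}\le2\cdot2^{-k}\le4|t-t'|^{1/3}.$$

Now let $t=k/8^j\in(0,1)$, with $k$ not divisible by 8, and let $|t'-t|\le8^{-j}/2$. In passing from $t$ to $t'$, term $j$ rises by $4^j|t'-t|$. The later terms vanish at $t$, so they cannot fall. The earlier terms have total Lipschitz constant at most $4^j/3$. Hence
$$W(t')-W(t)\ge\tfrac23\,4^j|t'-t|,$$
and $t$ is a dip of depth at least $2^{-j}/3$.

There are $7\cdot8^{j-1}$ such dates for each $j$. So each $j$ contributes at least $7/216$ to the sum of cubed depths, and that sum diverges. The same is true of $a+bW$ for $b>0$, which Proposition 2 therefore excludes. ∎

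### Proof of Proposition 5

Fix a smooth $\tau:\mathbb R\to[0,1]$ with $\tau'(0)=0$ and $\tau'<0$ elsewhere. For $i\ge0$ and $u\in[0,2]$, put
$$e_{i,u}(y)=1-2^{-i}+2^{-i-1}\tau(y-u),\qquad f_{i,u}=\kappa\,\Gamma[e_{i,u}].$$
For small $\kappa>0$, Lemma 2 applies to all these functions. Moreover, $f_{i,u}\le f_{i+1,u'}$ for all $u$ and $u'$. So any sequence $u_0,u_1,\dots$ gives a base education path.

By (A.6), the slope of $f_{i,u}$ has maximum $\kappa$, attained only at $z=(u+12)/15$. The high quality firm therefore earns $R+\kappa$. Its optimal cutoff $x(u)$ is unique and independent of $i$, and it is continuous and strictly monotone in $u$.

In the market of Lemma 2 with $f=0$, the low quality profit at a cutoff $x\in J$ is
$$\rho_B(x)=R\,\frac{D_B(x)}{D_G(x)}=R\Big(\frac1{E[X\mid X\ge x]}-1\Big).$$
This is strictly decreasing, because $X$ has positive density on $J$. In particular $\rho_B(x(0))\ne\rho_B(x(2))$.

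In the market given by $f_{i,u}$, the low quality profit is continuous in $u$. It is within $O(\kappa)$ of $\rho_B(x(u))$, uniformly in $i$ and $u$. So for small $\kappa$ and every $i$, it takes every value in the middle third of the interval between $\rho_B(x(0))$ and $\rho_B(x(2))$. Choose each $u_i$ to give the prescribed value. ∎

### Proof of Proposition 6

Here $\rho(x)=x\Pr(X\ge x)=-xC'(x)$ almost everywhere, and (A.2) holds with $v=0$. Repeat the proof of Proposition 2 with $v=0$ and
$$\Phi_a=\int_0^1(\rho-a)_+\,\frac{dx}x,\qquad F=\tilde C-C .$$
Inequality (A.4) is unchanged. Step 3 now gives the bound
$$-\int_0^1\varphi F'\le\int_0^1F=\tfrac12\big(\operatorname{Var}\tilde X-\operatorname{Var}X\big).$$
Step 4 then yields $\frac16\sum d_i^3\le\frac12\operatorname{Var}(V)$. This also gives Proposition 4(b).

The proofs of Propositions 3 and 4(a) need only the ordering in Lemma 2(a) and the formula $\Pi=R+\max f'$. To obtain these, let $\mu=EV$ and $R=x_1=\mu-\delta$. Give $X$ the density $R/x^2$ on $[x_1,x_2)$, with the remaining mass at $x_2$. As in Lemma 2, some $x_2\in(\mu,\mu+\delta)$ makes the mean equal to $\mu$. Then $\rho=R$ on $J=[x_1,x_2]$.

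Put $Z=\ln(x_2/x_1)$, $z(x)=\ln(x_2/x)/Z$ and $\xi(x)=Zf(z(x))$. For small $\|f''\|$, add $\xi''$ to the density. This raises $C$ by $\xi$ and makes $\rho=R+f'(z(x))$ on $J$, which contains the support.

It remains to check that the prior is a mean-preserving spread of each such distribution. Outside $J$, we have $C(x)=(\mu-x)_+\le E(V-x)_+$. On $J$,
$$C(x)\le2\delta\le E(V-\mu-\delta)_+\le E(V-x)_+$$
for small $\delta$, because $V$ is nondegenerate. ∎
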